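\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathsf{E}\,}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Erlang--Sevastyanov loss systems with an arbitrary external input flow: ergodicity criteria and convergence rates}

\begin{abstract}
A loss system with $N$ servers and i.i.d.\ service times $\xi$ of finite mean is ergodic when its input is Poisson. We determine the service laws for which ergodicity survives any input flow independent of the service times, batches included. Let $\omega(\tau)$ be the probability that $\lceil\xi/\tau\rceil$ is odd. All trajectories merge into one stationary trajectory, for every stationary input of finite intensity, if and only if $\omega(\tau)>0$ for all $\tau>0$. The initial state is forgotten in total variation, uniformly over all arrival sequences, if and only if $\inf\omega>0$ and the service law is non-singular. For example, the uniform law on $(1,b)$ has these properties exactly when $b>2$. Under the second criterion and $\EE\xi^k<\infty$, a system with stationary input of finite intensity, started empty, is within $CN/t^{k-1}$ of its stationary law. The constant $C$ depends only on the service law and on $k$. The positive results extend to admission thresholds and to non-identical service laws between two envelopes.

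\medskip
\noindent{\bf keywords} {\it Loss system, Sevastyanov's theorem, Stationary input, Lorden's inequality, Coupling method, Convergence rate.}
\end{abstract}

\section{Introduction}

We study an extended loss system with $N<\infty$ servers. Customer $n$ arrives at time $t_n$, where $t_n\le t_{n+1}$ and every bounded interval contains finitely many arrivals. The customer carries an integer threshold $c_n\le N$ and a law $G_n$ on $(0,\infty)$. The sequence $(t_n,c_n,G_n)_n$ is the {\it input}. It may be deterministic or random, with any dependence between its terms. Given the input, the service times $\xi_n$ are independent and have the laws $G_n$.

Customer $n$ is admitted if fewer than $c_n$ customers are in service, and is lost otherwise. At a common epoch, departures are handled first, and then arrivals in the order of their numbers.

The case $c_n=N$, $G_n=G$ is the standard system $G|GI|N|0$. The model also includes several classes with trunk reservation. It includes Sevastyanov's system with input intensities $\lambda_0\ge\lambda_1\ge\dots\ge\lambda_N=0$ as well: take a Poisson flow of rate $\lambda_0$ and independent thresholds with $\PP\{c_n>j\}=\lambda_j/\lambda_0$.

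\subsection{Full state of the system}

The state $X_t$ is the finite collection of pairs (elapsed service time, residual service time) of the customers who were admitted strictly before $t$ and leave strictly after $t$. A {\it trajectory} may be started at any time from any state. All trajectories use the same $\xi_n$, unless another coupling is specified.

A {\it two-sided trajectory} is one defined on the whole time axis. It is given by admission indicators $I_n$ that solve
\begin{equation}\label{two}
I_n=\1\Big\{\sum_{i<n}I_i\,\1\{t_i+\xi_i>t_n\}<c_n\Big\}\qquad\text{for all }n.
\end{equation}
We write $\PPP^x_t$ for the law of $X_t$ given $X_0=x$, and $\varnothing$ for the empty state. The distance is $\|\PPP-\PPP'\|=\sup_A|\PPP(A)-\PPP'(A)|$. An input is called {\it stationary} if its law is invariant under time shifts and its intensity $\lambda$ is finite.

\subsection{Conditions}

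\begin{enumerate}
\item There are a non-zero measure $\mu$ on $(0,\infty)$ and a random variable $\eta$ with $\EE\eta<\infty$ such that, for all $n$ and $s$,
$$G_n\ge\mu\ \text{ as measures},\qquad G_n((s,\infty))\le\PP\{\eta>s\}.$$

\item For every $\tau>0$,
$$\omega(\tau):=\mu\{s:\ \lceil s/\tau\rceil\text{ is odd}\}>0.$$

\item $\inf_{\tau>0}\omega(\tau)>0$, and $\mu$ is non-singular, i.e.\ it has a non-zero absolutely continuous component.
\end{enumerate}

For $G|GI|N|0$ we always take $\mu=G$ and let $\eta$ have the law $G$. Condition 2 fails exactly when $\mu$ is concentrated on $\bigcup_{m\ge1}((2m-1)\tau,2m\tau]$ for some $\tau$. We call such a measure {\it half-lattice}, and we denote the closure of this set by
$$H_\tau=\bigcup_{m\ge1}[(2m-1)\tau,\,2m\tau].$$

Condition 3 holds if $\mu$ has a component with positive density on an interval $(\alpha_1,\alpha_2)$ with $\alpha_2>2\alpha_1$. Indeed, no $H_\tau$ contains such an interval, so the contribution of the component to $\omega$ is positive. This contribution is continuous in $\tau$ and has positive limits at $0$ and $\infty$. On the other hand, every law on $(\alpha_1,2\alpha_1]$ is half-lattice, however smooth it is.

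\subsection{Intensities}

Service intensities need not exist, and atoms are allowed. Suppose that the $G_n$ do have intensities $h_n$ with $\varphi\le h_n\le Q$ and $Q$ locally integrable, the type of bound used in \cite{zv}. Then one can take
$$\mu(\mathrm ds)=\varphi(s)e^{-\int_0^sQ}\ud s,\qquad \PP\{\eta>s\}=e^{-\int_0^s\varphi}.$$
Conditions 1--3 hold if $\EE\eta<\infty$ and $\varphi>0$ on one interval $(\alpha_1,\alpha_2)$ with $\alpha_2>2\alpha_1$.

\section{Ergodicity of the process $X_t$}

\subsection{Known facts}

For Poisson input, Sevastyanov \cite{sev} proved convergence in total variation for every service law of finite mean. Polynomial rates for infinite-server versions were obtained by Veretennikov \cite{ver}. Zverkina \cite{zv}, whose paper is our starting point, combines a Lorden-type inequality with coupling in order to bound the constant in such a rate. Her coupling waits until both systems are empty, and the resulting constant grows exponentially with the load.

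For general stationary input the loss system is not monotone, and it may have several stationary solutions or none. Neveu \cite{nev}, Flipo \cite{fli}, Lisek \cite{lis} and Moyal \cite{moy1} construct solutions on an extended probability space. Uniqueness and coupling are known under renovation conditions; see Borovkov \cite{bor} and Moyal \cite{moy2}. These conditions involve the input and require occasional stretches of light traffic. They do not apply, for instance, when service times are at least $1$ and each unit interval contains more than $N$ arrivals.

We ask which service laws make all such assumptions on the input unnecessary, and whether the constant in the rate can then be chosen independently of the input. One restriction relative to \cite{zv} should be noted. Here the state affects admissions only through the thresholds, and it does not affect the service laws.

\subsection{Theorems and corollary}

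\begin{theorem}\label{T1}
{\rm(a)} Let Conditions 1 and 2 hold and let the input be stationary. Then a.s.\ there is exactly one two-sided trajectory $X^*$. It is stationary, and each of its indicators $I_n$ is a function of the input and of $(\xi_i)_{i<n}$. Almost surely, every trajectory coincides with $X^*$ from some time on.

{\rm(b)} Let $G$ be half-lattice with finite mean. Then for every $N$ there is a stationary periodic batch input for which $G|GI|N|0$ has two two-sided trajectories that never meet.
\end{theorem}

Thus a service law that works for all periodic inputs works for all stationary inputs.

\begin{theorem}\label{T2}
Consider $G|GI|N|0$ with finite mean service time. Let $d_t(x)$ be the supremum of $\|\PPP^x_t-\PPP^\varnothing_t\|$ over all deterministic arrival sequences.

{\rm(a)} If $G$ satisfies Condition 3, then $d_t(x)\to0$ as $t\to\infty$ for every state $x$.

{\rm(b)} Otherwise $d_t(x)=1$ for all $t>1$ when $x$ consists of $N$ customers with residual time $1$.
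\end{theorem}

In renewal theory it is enough that some convolution power of $G$ be non-singular \cite{lin}. Here $G$ itself must be.

\begin{theorem}\label{T3}
Let Conditions 1 and 3 hold and let $\EE\eta^k<\infty$ for a real $k\ge1$. There is a constant $\mathbf K$, depending only on $\mu$, $k$ and the law of $\eta$, such that the following holds for all $N$ and all $t>0$.

{\rm(a)} For every input and every state $x$ with residual times $r_1,\dots,r_m$,
\begin{equation}\label{rate1}
\|\PPP^x_t-\PPP^\varnothing_t\|\le\sum_{i=1}^m\min\Big\{1,\Big(\frac{\mathbf K+2kr_i}{t}\Big)^k\Big\}.
\end{equation}

{\rm(b)} For a stationary input, let $\PPP^*$ be the law of $X^*_0$ and let $\lambda^*$ be the intensity of the customers admitted by $X^*$. Then
\begin{equation}\label{rate2}
\|\PPP^\varnothing_t-\PPP^*\|\le\frac{\lambda^*\,\EE(\mathbf K+2k\eta)^k}{2k^2\,t^{k-1}},
\qquad \lambda^*\le\min\Big\{\lambda,\ \frac{N}{\int s\,\mu(\mathrm ds)}\Big\}.
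\end{equation}

{\rm(c)} If $\eta$ has a finite exponential moment, the two distances are at most $\mathbf K'\sum_ie^{\gamma(r_i-t)}$ and $\mathbf K'\lambda^*e^{-\gamma t}$ respectively. Here $\mathbf K'$ and $\gamma>0$ depend only on $\mu$ and the law of $\eta$.
\end{theorem}

In case (c), a system started empty is close to stationarity after a time $O(1+\log N)$, whatever the stationary input. For regularly varying tails we obtain the exact order in $t$.

\begin{corollary}\label{C1}
In $G|GI|N|0$, let $G$ satisfy Condition 3, and let its tail $\overline G$ be regularly varying of index $-\alpha<-1$. There is $C_G$, depending only on $G$, such that for every $N$, every stationary input and all $t>0$,
$$\frac{\lambda^*}{N}\int_t^\infty\overline G(s)\ud s\ \le\ \|\PPP^\varnothing_t-\PPP^*\|\ \le\ C_G\,\lambda^*\int_t^\infty\overline G(s)\ud s .$$
\end{corollary}

The proofs split off one server, which receives the overflow of the others. We have no control over this overflow, so the single server has to be understood for every flow. The main step is a parity argument (Lemma \ref{colours}). It will show that if two copies of a server are unable to meet, then the service law fits a periodic pattern.

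\section{Comparison of the process $X_t$ with a single-server process}

Condition 1 is assumed from now on.

\subsection{Separation of one server}

The next lemma is a version of the classical ordered hunting of lines \cite{palm}.

\begin{lemma}\label{split}
Let $Z$ be the system with thresholds $c_n-1$, started from a state $x$. Offer the customers who find exactly $c_n-1$ customers in $Z$ to a single-server loss system $Y$, started from a state $y$ with at most one customer. Then $Z\cup Y$ is the trajectory of the original system started from $x\cup y$. Given the input and $Z$, the service times of the customers offered to $Y$ are independent with laws $G_n$.
\end{lemma}

\begin{proof}
Suppose customer $n$ finds $z$ customers in $Z$ and $e\in\{0,1\}$ in $Y$. The customer is admitted to one of them if and only if $z<c_n-1$, or $z=c_n-1$ and $e=0$. This is the same as $z+e<c_n$.

For the last claim, give each customer two independent service times $\xi_n',\xi_n''$ with law $G_n$. Put $\xi_n=\xi_n'$ if the customer is admitted to $Z$, and $\xi_n=\xi_n''$ otherwise. Admission depends only on the input and on earlier service times, so $(\xi_n)$ has the required law. The process $Z$ does not involve $(\xi''_n)$.
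\end{proof}

A single server can admit only the first customer of a batch. Its input is therefore a {\it stream}: a locally finite set $\Gamma$ of epochs, each with one service law satisfying Condition 1. Put
$$F(y)=\min\{x\in\Gamma:\ x\ge y\}.$$
After an admission at $x$ with service time $s$, the next admission is at $F(x+s)$.

\subsection{Lorden's inequality for an arbitrary stream}

Fix $\Delta>0$ with $p:=\mu([\Delta,\infty))>0$. Let $R_t$ be the residual time of the single server, with $R_t=0$ if it is free. The following elementary bound plays the part that Lorden's inequality \cite{lor} and its generalization \cite{kz} play in \cite{zv}.

\begin{lemma}\label{lorden}
For any stream, the mean number of admissions in an interval $[a,a+\Delta)$ is at most $1/p$. If $R_0=r$ and $t\ge r$, then
\begin{align}
\PP\{R_t>u\}&\le\chi(u):=\frac1p\sum_{j\ge0}\PP\{\eta>u+j\Delta\},\qquad u\ge0,\label{lor1}\\
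\EE R_t^k&\le\psi(t):=\frac1p\,\EE\Big[\eta^k\Big(1+\frac{\min(\eta,t)}{\Delta}\Big)\Big].\label{lor2}
\end{align}
Moreover $\chi(u)\to0$ as $u\to\infty$. If $\EE\eta^k<\infty$, then $\psi(t)=o(t)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
At most one customer admitted in $[a,a+\Delta)$ has service time $\ge\Delta$. The admission of a customer is independent of that customer's service time, which gives the first claim.

A customer admitted in $[t-(j+1)\Delta,t-j\Delta)$ can cause $R_t>u$ only if the service time exceeds $u+j\Delta$. Hence
$$\PP\{R_t>u\}\le \frac1p\sum_{0\le j\le t/\Delta}\PP\{\eta>u+j\Delta\}.$$
This gives (\ref{lor1}). Integration gives $\EE R_t^k\le p^{-1}\sum_{0\le j\le t/\Delta}\EE(\eta-j\Delta)_+^k\le\psi(t)$. The two limits follow by dominated convergence.
\end{proof}

\subsection{Two colours}

Let two disjoint subsets of $\Gamma\cap[0,\infty)$ be coloured red and blue. Other epochs stay uncoloured. Call a coloured point a {\it switch} if the next coloured point has the other colour. Let $z_1<z_2<\cdots$ be the switches. Their colours alternate, and all coloured points of $(z_{i-1},z_i]$ have the colour of $z_i$.

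\begin{lemma}\label{colours}
For $j$ in an interval of indices, let numbers $y_j$ and integers $\ell_j\ge1$ satisfy
\begin{equation}\label{ell}
z_{j+\ell_j-1}<y_j\le z_{j+\ell_j}.
\end{equation}
Suppose that $y_j$ is non-decreasing in $j$ and that $F(y_j)$ has the colour of $z_j$. Then $\ell_j$ is even and non-decreasing in $j$.
\end{lemma}

\begin{proof}
Since $z_{j+\ell_j}\in\Gamma$, the point $F(y_j)$ lies in $(z_{j+\ell_j-1},z_{j+\ell_j}]$. So $z_{j+\ell_j}$ and $z_j$ have the same colour, and $\ell_j$ is even. As $y_j$ is non-decreasing, so is $j+\ell_j$. Thus $\ell_{j+1}\ge\ell_j-1$, and parity gives $\ell_{j+1}\ge\ell_j$.
\end{proof}

\section{Stationary input: proof of Theorem \ref{T1}(a)}

\subsection{One server}

Call $A\subset\Gamma$ {\it invariant} if for each $x\in A$ we have $F(x+s)\in A$ for $\mu$-almost all $s$. A stationary stream is a.s.\ either empty or unbounded in both directions.

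\begin{lemma}\label{noinv}
Under Condition 2, a stationary stream a.s.\ does not contain two disjoint non-empty invariant sets.
\end{lemma}

\begin{proof}
By the ergodic theorem, $\Gamma$ a.s.\ has a finite density $\lim_{t\to\infty}|\Gamma\cap[0,t]|/t$. The same holds for the stationary sets
$$\Gamma_{s,\eps}=\{x\in\Gamma:\ \Gamma\cap(x+s-\eps,x+s)\ne\varnothing\},$$
where $s$ is an atom of $\mu$ and $\eps>0$ is rational. They decrease to the empty set as $\eps\downarrow0$. So their intensities tend to $0$, and by monotonicity their densities tend to $0$ a.s. Fix a realization with these countably many properties.

Suppose there are two disjoint non-empty invariant sets, and colour their parts in $[0,\infty)$. Both are unbounded above, so there are infinitely many switches. Put $\tau=\limsup z_j/j$. The density of $\Gamma$ is finite, so $\tau>0$.

For $\mu$-almost every $s$, Lemma \ref{colours} applies to $y_j=z_j+s$, $j\ge1$. If $\ell_j\ge\ell$ for all large $j$, then $z_{j+\ell-1}<z_j+s$ for these $j$, and so $(\ell-1)\tau\le s$. Since $\ell_j\ge2$, this shows that $\tau<\infty$. It also shows that the monotone sequence $\ell_j$ is bounded, and hence eventually equal to an even number $\ell(s)$. Now (\ref{ell}) gives
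$$(\ell(s)-1)\tau\le s\le\ell(s)\tau .$$
So $\mu$ is concentrated on $H_\tau$. As $\omega(\tau)>0$, it has an atom $s=a\tau$ with $a$ odd, and necessarily $\ell(s)=a+1$.

For large $j$ we have $z_{j+a}<z_j+s$, and even $z_{j+a}\le z_j+s-\eps$ unless $z_j\in\Gamma_{s,\eps}$. Choose $\eps$ so that the density of $\Gamma_{s,\eps}$ is less than $1/(2\tau)$. Then for large $n$ at most half of $z_1,\dots,z_n$ belong to $\Gamma_{s,\eps}$. Therefore
$$az_n-O(1)\le\sum_{j=1}^n(z_{j+a}-z_j)\le n(s-\eps/2)+O(1).$$
This gives $a\tau\le s-\eps/2$, a contradiction.
\end{proof}

We say that a system {\it merges} if, outside one null set, any two of its trajectories coincide from some time on.

\begin{lemma}\label{merge1}
Under Condition 2, a single server fed by a stationary stream merges.
\end{lemma}

\begin{proof}
The empty stream is trivial, so we may condition on $\Gamma\ne\varnothing$. For $x\in\Gamma$, let $A(x)$ consist of $x$ and all epochs reachable from $x$ by steps $y\to y'$ with $\mu\{s:F(y+s)=y'\}>0$. This set is invariant, because $\Gamma$ is countable. By Lemma \ref{noinv}, any two sets $A(x)$ and $A(x')$ intersect.

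Paths from $x$ and $x'$ to the least common point use different customers before that point. Let $\pi(x,x')$ be the conditional probability, given the stream, that the trajectories admitting at $x$ and at $x'$ admit a common customer. We have shown that $\pi(x,x')>0$. So, for fixed $u>0$,
$$\pi_t=\min\{\pi(x,x'):\ x,x'\in\Gamma\cap[t,F(t+u)]\}$$
is a.s.\ positive. Its law does not depend on $t$.

Every trajectory eventually agrees with one started empty at a rational time. It is thus enough to fix two such trajectories. Let $\Theta$ be the epoch of their first common admission, and let $t$ exceed both starting times. Given the stream and the service times before $t$, the probability of $\Theta<\infty$ is at least $\eps$ on the event $\{\Theta\ge t,\ R_t\le u,\ R'_t\le u,\ \pi_t\ge\eps\}$. By (\ref{lor1}),
$$\eps\big(\PP\{\Theta=\infty\}-2\chi(u)-\PP\{\pi_0<\eps\}\big)\le\PP\{t\le\Theta<\infty\}.$$
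Let $t\to\infty$ to get $\PP\{\Theta=\infty\}\le2\chi(u)+\PP\{\pi_0<\eps\}$. Then let $\eps\to0$ and $u\to\infty$.
\end{proof}

\subsection{Several servers}

We first check that a merging system with stationary input has all the properties in Theorem \ref{T1}(a). This is the usual backward scheme; compare \cite{nev,moy1}.

The set $\mathcal S_t=\{n:t_n<t<t_n+\xi_n\}$ has mean size at most $\lambda\EE\eta$. So a.s.\ each equation (\ref{two}) involves finitely many unknowns. Take the indicator sequences of the trajectories started empty at times $-1,-2,\dots$. Any coordinatewise limit point of them solves (\ref{two}), which proves existence.

Let $t+V_t$ be the time from which all trajectories started at $t$ from subsets of $\mathcal S_t$ coincide. Then $V_t<\infty$ a.s., and its law does not depend on $t$. On $\{V_t<u-t\}$, all two-sided trajectories agree on $[u,\infty)$ with the one started empty at $t$. Letting $t\to-\infty$ gives uniqueness, and shows that $I_n$ is determined by the input and $(\xi_i)_{i<n}$. By uniqueness the construction commutes with time shifts, so $X^*$ is stationary.

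It remains to prove merging. We use induction on the upper bound $N$ for the thresholds. For $N=0$ nobody is admitted, and the claim is clear.

Assume the claim for $N-1$, and take $\xi',\xi''$ as in the proof of Lemma \ref{split}. Let $Z^*$ be the two-sided trajectory for the thresholds $c_n-1$ and the service times $\xi'$, with indicators $I_n$. Put
$$\xi_n=I_n\xi'_n+(1-I_n)\xi''_n.$$
Given the input and $(\xi'_i,\xi''_i)_{i<n}$, the variable $\xi_n$ has the law $G_n$. So $(\xi_n)$ has the required law, and $Z^*$ is also a two-sided trajectory for $(\xi_n)$. The customers who find exactly $c_n-1$ others in $Z^*$ form a stationary stream $\Gamma^*$. It is defined without reference to their service times $\xi''_n$.

By Lemma \ref{split}, any trajectory of the original system has the form $Z\cup Y$ with $Y$ initially empty. By the induction hypothesis, $Z=Z^*$ from some time on. After that time $Y$ is a trajectory of the single server fed by $\Gamma^*$. All such trajectories merge by Lemma \ref{merge1}. This proves Theorem \ref{T1}(a).\qed

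\section{Coupling method: proof of Theorem \ref{T3}}

In this section Condition 3 holds. Fix $L>0$ with $\chi(L)\le1/2$. Choose $b_0$ and a non-zero density $g$ on $(0,b_0]$ with $g(s)\ud s\le\mu(\mathrm ds)$. Translation is continuous in $L^1$, so there are $\delta,\kappa_0>0$ with
\begin{equation}\label{smooth}
\int\min\{g(s),g(s+u)\}\ud s\ge\kappa_0\qquad\text{for }|u|\le\delta .
\end{equation}
We use the basic coupling lemma \cite{lin}: if two probability laws dominate a common measure $\nu$, they have a coupling in which the two variables are equal and lie in a set $A$ with probability at least $\nu(A)$, for every $A$.

\subsection{Estimation in a bounded window}

We need a version of Lemma \ref{noinv} for a bounded time window, without stationarity. We first reduce $\mu$ to finitely many service times.

\begin{lemma}\label{finite}
There are a non-empty finite set $S\subset(0,\infty)$ in the support of $\mu$ and $\eps>0$ with the following property. Suppose $\tau\ge\delta$ and even numbers $\ell(s)\ge2$ satisfy
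\begin{equation}\label{approx}
(\ell(s)-1)\tau-\eps\le s\le\ell(s)\tau+\eps\qquad\text{for all }s\in S.
\end{equation}
Then $S$ contains atoms $s_1,s_2$ of $\mu$ with $s_1/(\ell(s_1)-1)=s_2/\ell(s_2)$.
\end{lemma}

If $\mu$ has no atoms, the lemma says that (\ref{approx}) is impossible.

\begin{proof}
Take increasing non-empty finite sets $S_m$ whose union is dense in the support and contains all atoms. Suppose the property fails for every pair $(S_m,1/m)$, as witnessed by $\tau_m$ and $\ell_m(\cdot)$. By (\ref{approx}), the sequence $\tau_m$ is bounded, and so is $\ell_m(s)$ for each $s$. Along a diagonal subsequence, $\tau_m\to\tau\ge\delta$ and each $\ell_m(s)$ is eventually equal to some $\ell(s)$. Then $(\ell(s)-1)\tau\le s\le\ell(s)\tau$ on $\bigcup S_m$. Hence $\mu$ is concentrated on the closed set $H_\tau$.

Since $\omega(\tau)>0$, there is an atom $s_1$ at an odd multiple of $\tau$. As $\tau'\uparrow\tau$ we have $\lceil s/\tau'\rceil\to\lfloor s/\tau\rfloor+1$. On $H_\tau$ this limit is odd only at even multiples of $\tau$. Since $\inf\omega>0$, there is an atom $s_2$ at an even multiple of $\tau$. By parity, $s_1=(\ell(s_1)-1)\tau$ and $s_2=\ell(s_2)\tau$. For large $m$ in the subsequence this contradicts the choice of $\ell_m$.
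\end{proof}

With these $S$ and $\eps$, define
\begin{gather*}
\beta=\tfrac12\min\{\eps,\delta,\min S\},\qquad b=\max S+\beta,\qquad D=b+2L,\qquad \Lambda=\lceil b/\delta\rceil+1,\\
n=\big\lceil\Lambda^2\max\{1,2D/\eps\}\big\rceil,\qquad M=\Lambda+|S|\Lambda n,\qquad T_0=MD .
\end{gather*}
For $s\in S$ let $J_s=\{s\}$ if $s$ is an atom of $\mu$, and $J_s=[s-\beta,s+\beta]$ otherwise. Then $J_s\subset[\beta,b]$ and $\theta:=\min_{s\in S}\mu(J_s)>0$.

\begin{lemma}\label{close}
Let $\Gamma\subset[0,\infty)$ satisfy $F(y)\le y+2L$ for all $y\ge0$. Let each of two sets $A,A'\subset\Gamma$ meet $[0,2L]$. Suppose that for each point $x$ of either set and each $s\in S$ there is $y\in x+J_s$ with $F(y)$ in the same set. Then there are $x\in A$ and $x'\in A'$ with $x,x'\le T_0$ and $|x-x'|\le\delta$.
\end{lemma}

\begin{proof}
Suppose not. Colour $A\cap[0,T_0]$ red and $A'\cap[0,T_0]$ blue. The first switch satisfies $z_1\le2L\le D$. If $j<M$ and $z_j\le jD$, then $(z_j,z_j+D]$ contains a point with the colour of $z_j$. Hence $z_{j+1}$ exists, and
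\begin{equation}\label{gaps}
\delta<z_{j+1}-z_j<D .
\end{equation}
So $z_1,\dots,z_M$ exist and satisfy (\ref{gaps}).

For $j\le M-\Lambda$ and $s\in S$, take $y_j(s)\in z_j+J_s$ as in the hypothesis. By (\ref{gaps}), $z_j<y_j(s)<z_{j+\Lambda}$. In particular $F(y_j(s))\le T_0$, so this point has the colour of $z_j$. Also $y_j(s)$ increases with $j$, because $2\beta\le\delta$. By Lemma \ref{colours}, the numbers $\ell_j(s)\le\Lambda$ defined by (\ref{ell}) are even and non-decreasing in $j$.

These $|S|$ sequences have fewer than $|S|\Lambda$ jumps in total. Split $1,\dots,M-\Lambda$ into $|S|\Lambda$ blocks of length $n$. On some block $j_0,\dots,j_0+n-1$, every sequence is constant, say $\ell_j(s)=\ell(s)$.

Put $\tau=(z_{j_0+n}-z_{j_0})/n\ge\delta$. For $1\le i\le\Lambda$,
$$\frac1n\sum_{j=j_0}^{j_0+n-1}(z_{j+i}-z_j)=\frac1n\sum_{l=0}^{i-1}(z_{j_0+n+l}-z_{j_0+l}).$$
By (\ref{gaps}), each summand on the right differs from $n\tau$ by at most $\Lambda D$. So this average differs from $i\tau$ by at most $\Lambda^2D/n\le\eps/2$. On the block, (\ref{ell}) gives
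$$z_{j+\ell(s)-1}-z_j<s+\beta,\qquad z_{j+\ell(s)}-z_j\ge s-\beta.$$
Averaging these inequalities yields (\ref{approx}).

Take $s_1,s_2$ from Lemma \ref{finite}, and put $a=\ell(s_1)-1$ and $a'=\ell(s_2)$. Then $a's_1=as_2$. For an atom, $y_j(s)=z_j+s$ exactly. Therefore $z_{j+a}-z_j<s_1$ and $z_{j+a'}-z_j\ge s_2$ on the block. As $aa'\le n$, we may iterate both inequalities:
$$as_2\le z_{j_0+aa'}-z_{j_0}<a's_1 .$$
This is a contradiction.
\end{proof}

\subsection{Coupling lemma for an arbitrary stream}

Put
$$T=T_0+b_0,\qquad m_0=\lceil T_0/\beta\rceil,\qquad
\kappa=\min\Big\{\frac12,\ \kappa_0\Big(\frac{\theta}{|S|+1}\Big)^{2m_0}\Big\}.$$

\begin{lemma}\label{overlap}
Let two single servers be fed by the same deterministic stream and start at time $0$ with residual times $r,r'\le L$. Then the laws of their states at time $T$ are at distance at most $1-\kappa$.
\end{lemma}

\begin{proof}
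Suppose first that some interval $[t,t+L)\subset[L,T]$ contains no epoch. By (\ref{lor1}), each server is free at $t+L$ with probability at least $1/2$. The distance is then at most $1/2$ at that time, and it cannot increase later.

Otherwise, replace $\Gamma\cap[T,\infty)$ by $\{T,T+L,T+2L,\dots\}$, with any service laws satisfying Condition 1. This does not change the states at time $T$. Now $F(y)\le y+2L$ for all $y\ge0$, and $F(r),F(r')\le2L$.

For $x\in\Gamma$ and $s\in S$, draw independent variables $\zeta(x,s)$ with laws $\mu(\cdot\cap J_s)/\mu(J_s)$. For finite words $v$ in the alphabet $S$ define
$$x_\varnothing=F(r),\qquad x_{vs}=F\big(x_v+\zeta(x_v,s)\big).$$
Define $x'_v$ in the same way from $r'$ and an independent copy of the $\zeta$'s. The sets $\{x_v\}$ and $\{x'_v\}$ always satisfy the hypotheses of Lemma \ref{close}.

Each letter advances time by at least $\beta$. So points in $[0,T_0]$ come from words of length at most $m_0$, and there are at most $(|S|+1)^{m_0}$ such words. Hence some fixed pair $v,v'$ of them satisfies
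$$\PP\{x_v\le T_0,\ x'_{v'}\le T_0,\ |x_v-x'_{v'}|\le\delta\}\ge(|S|+1)^{-2m_0}.$$

Every service law dominates $\theta$ times the law of $\zeta(x,s)$. By induction along the word, the law of the $(|v|+1)$-th admission epoch of the first server dominates $\theta^{m_0}$ times the law of $x_v$. The same holds for the second server and $v'$.

Run the servers independently up to these two admissions. With probability at least $(\theta/(|S|+1))^{2m_0}$, the two epochs lie in $[0,T_0]$ and are within $\delta$ of each other. In that case, by (\ref{smooth}), the two service times can be coupled so that with probability at least $\kappa_0$ both services end at the same moment, no later than $T$. After such a moment use the same service times for both servers.
\end{proof}

These values of $T$ and $\kappa$ are very crude. They simplify if $g$ can be chosen so that (\ref{smooth}) holds with $\delta=2L$, for instance if $\mu$ has a positive density on $(0,\infty)$. Then either $[L,2L)$ contains no epoch or the first admissions are already within $\delta$. One may then take $T=2L+b_0$ and $\kappa=\min\{1/2,\kappa_0\}$.

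\subsection{Successful coupling}

Let $\EE\eta^k<\infty$, and define
\begin{equation}\label{K}
B=\sup_{t\ge0}\Big(2^{k-1}T^k+2^k\psi(t)-\frac{t^k}2\Big),\qquad
\mathbf K=2kT+\frac{4k\,(4B)^{1/k}}{\kappa}.
\end{equation}
The supremum is finite, because $\psi(t)=o(t)$ and $k\ge1$. We now repeat the attempt of Lemma \ref{overlap}, as in the coupling of renewal processes \cite{lin}.

\begin{lemma}\label{success}
Let two single servers be fed by the same deterministic stream, the larger initial residual time being $r$. They can be coupled so that they coincide from a time $\Theta$ on, where
$$\EE\Theta^k\le(\mathbf K+2kr)^k .$$
If $\EE e^{\gamma_0\eta}<\infty$ for some $\gamma_0>0$, then also $\EE e^{\gamma\Theta}\le Ce^{\gamma r}$. The constants $C$ and $\gamma\in(0,\gamma_0)$ do not depend on the stream or on $r$.
\end{lemma}

\begin{proof}
Put $u_0=0$. At time $u_i$ let $\varrho_i$ be the larger residual time, and set $W_i=\varrho_i+T$ and $u_{i+1}=u_i+W_i$. Let $\mathcal F_i$ be the history of both servers up to $u_i$.

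By (\ref{lor1}), each server has residual time at most $L$ at time $u_i+\varrho_i$ with conditional probability at least $1/2$. By Lemma \ref{overlap}, the conditional laws of the two states at $u_{i+1}$ are at distance at most $q:=1-\kappa/4$. Couple these states maximally, and fill in each path on $[u_i,u_{i+1}]$ by its conditional law. By the Markov property, each server has its proper law. Once the states agree at some $u_i$, $i\ge1$, keep the servers equal, and let $\Theta$ be that time.

Put $A_i=\{\Theta>u_i\}$. Then $\PP(A_i)\le q^i$ and $\Theta=\sum_{i\ge0}W_i\1_{A_i}$. By (\ref{lor2}) and (\ref{K}),
$$\EE[W_{i+1}^k\mid\mathcal F_i]\le2^{k-1}\big(T^k+2\psi(W_i)\big)\le\tfrac12W_i^k+B .$$
So $a_i=\EE W_i^k\1_{A_i}$ satisfies $a_{i+1}\le a_i/2+Bq^i$. Since $q\ge3/4$, induction gives
$$a_i\le2^{-i}(r+T)^k+4Bq^i.$$
Apply Minkowski's inequality and the bound $1-x^{1/k}\ge(1-x)/k$:
$$(\EE\Theta^k)^{1/k}\le\sum_{i\ge0}a_i^{1/k}\le2k(r+T)+\frac{4k(4B)^{1/k}}\kappa=\mathbf K+2kr .$$

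In the exponential case $\chi(u)=O(e^{-\gamma_0u})$. So there is a small $\gamma>0$, independent of the stream and of $r$, with $\EE[e^{2\gamma W_{i+1}}\mid\mathcal F_i]\le q^{-1/2}$ for all $i$. By the Cauchy--Schwarz inequality,
$$\EE e^{\gamma(\Theta-W_0)}\le\sum_{i\ge0}\EE e^{\gamma(W_1+\dots+W_i)}\1_{A_i}\le\sum_{i\ge0}q^{-i/4}q^{i/2}<\infty .$$
It remains to note that $W_0=r+T$.
\end{proof}

\subsection{$TV$-distance}

We remove the initial customers one at a time, as in path coupling \cite{bd}. Let $y$ consist of one customer with residual time $r$. By Lemma \ref{split}, the systems started from $x\cup y$ and from $x$ have the same part $Z$. Given the input and $Z$, their remaining parts are single servers fed by the same stream. Lemma \ref{success} and Markov's inequality give
$$\|\PPP_t^{x\cup y}-\PPP_t^x\|\le f(r):=\min\Big\{1,\Big(\frac{\mathbf K+2kr}t\Big)^k\Big\}.$$
The triangle inequality proves (\ref{rate1}). With $k=1$ it also proves Theorem \ref{T2}(a).

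Now let the input be stationary. Condition 3 implies Condition 2, so $X^*$ exists. Its state $X_0^*$, with residual times $r_i^*$, is determined by the input and the service times of the customers who arrive before time $0$. Condition on these and apply (\ref{rate1}):
\begin{equation}\label{camp}
\|\PPP^\varnothing_t-\PPP^*\|\le\EE\sum_if(r_i^*)
=\EE\sum_{n:\,t_n<0}I_n\,f(t_n+\xi_n)\1\{t_n+\xi_n>0\}
\le\lambda^*\,\EE\int_0^\eta f(r)\ud r .
\end{equation}
For the last step, note that $\xi_n$ is independent of $I_n$ given the input, and that $f$ is non-negative and non-decreasing. So $\xi_n$ may be replaced by an independent copy of $\eta$. Campbell's formula for the stationary flow of admitted customers then gives the bound.

Inserting $f(r)\le((\mathbf K+2kr)/t)^{k-1}$ in (\ref{camp}) proves the first inequality in (\ref{rate2}). The same calculation with $f=1$ and $G_n\ge\mu$ shows that the mean number of busy servers is at least $\lambda^*\int s\,\mu(\mathrm ds)$. This number is at most $N$, which gives the second inequality. For part (c), repeat both steps with $f(r)=Ce^{\gamma(r-t)}$. Theorem \ref{T3} is proved.\qed

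\begin{proof}[Proof of Corollary \ref{C1}]
Choose $k\ge1$ with $\alpha-1<k<\alpha$. Then $\EE\eta^k<\infty$, and the right side of (\ref{camp}) is at most
$$\lambda^*\Big(t^{-k}\int_0^t(\mathbf K+2kr)^k\,\overline G(r)\ud r+\int_t^\infty\overline G(r)\ud r\Big).$$
By Karamata's theorem, both terms in the bracket are of order $t\overline G(t)$ as $t\to\infty$. For bounded $t$ use $f\le1$. This proves the upper bound.

In $X^*_t$, the number of customers with elapsed time greater than $t$ is at most $N$ and has mean $\lambda^*\int_t^\infty\overline G$. A system started empty at time $0$ has no such customers. This proves the lower bound.
\end{proof}

\section{Necessity of the conditions}

In this section the system is $G|GI|N|0$, and a batch of $N$ customers arrives at each epoch of a set $\Gamma$. Every free server then takes a customer at every epoch. So the servers behave as $N$ separate single servers.

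\subsection{Periodic input: proof of Theorem \ref{T1}(b)}

Periodic examples of this kind are classical. Let $\omega(\tau)=0$, and let batch $j\in\mathbb Z$ arrive at time $(U+j)\tau$, where $U$ is uniform on $(0,1)$. A server taken at batch $j$ is next taken at batch $j+\lceil\xi/\tau\rceil$, whose number has the same parity. It becomes free only after the batch preceding that one.

Hence a system started empty at an even batch admits only customers of even batches. It is full from each even batch up to and including the next odd one. Let the starting batch tend to $-\infty$ and take a limit point, as in Section 4.2. This gives a two-sided trajectory with the same two properties. Odd batches give a second one. At any time, one of the two is full of customers whom the other did not admit.\qed

\subsection{Inputs that preserve the initial state: proof of Theorem \ref{T2}(b)}

Fix $t>1$ and $\eps>0$. The first system starts empty, and the second starts with $N$ residual times equal to $1$. By Lemma \ref{lorden}, each admits on average at most $m_t=N(t/\Delta+1)/p$ customers before time $t$, whatever $\Gamma$ is.

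We shall choose $\Gamma$ and, for each epoch, a set of ``good'' service times of probability at least $1-\eps$. The choice will ensure that the states at time $t$ lie in two fixed disjoint sets whenever all service times used are good. Then $d_t(x)\ge1-2\eps m_t$, and $\eps$ is arbitrary.

\medskip
{\it Case 1: $\inf\omega=0$.} Take $\tau$ with $\omega(\tau)<\eps$, and let batch $j\ge0$ arrive at $(1-\tau)_++j\tau$. Call $\xi$ good if $\lceil\xi/\tau\rceil$ is even. The first system begins with batch $0$ and the second with batch $1$. With good service times, the first uses only even batches and the second only odd ones. The system that uses the last batch before $t$ is full at time $t$. So the elapsed times distinguish the two states.

\medskip
{\it Case 2: $G$ is singular.} Let $G$ be concentrated on a Borel set $A$ of Lebesgue measure zero. By Fubini's theorem, $G(A+u)=0$ for almost every $u$. Choose $w=t/m<1$, with $m$ an integer, so that $G((0,w))<\eps$ and $1\notin w\mathbb Z$.

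An i.i.d.\ uniform sequence in $(0,t)$ a.s.\ gives a countable dense set $\mathcal D$ such that, for all distinct $y,y'\in\mathcal D$,
$$\PP\{y+\xi\in y'+A\}=0,\qquad\PP\{y+\xi\in w\mathbb Z\cup\{1\}\}=0 .$$
By inner regularity there are pairwise disjoint compact sets
$$K_y\subset[y+w,\infty)\setminus(w\mathbb Z\cup\{1\}),\qquad y\in\mathcal D,$$
with $\PP\{y+\xi\in K_y\}>1-\eps$. Call a service that begins at $y$ good if it ends in $K_y$.

We build a finite set $\Gamma\subset\mathcal D$ in the windows $O_i=(iw,(i+1)w)$, $0\le i<m$, one after another. Put one red point in $O_0$. Suppose the windows before $O_i$ have been treated. The sets $K_y\cap O_i$, for the points $y$ already chosen, and the set $\{1\}\cap O_i$ are finitely many disjoint compact subsets of $O_i$. Choose finitely many points of $\mathcal D\cap O_i$, so densely that $F$ maps these compact sets to pairwise disjoint subsets of $O_i$. Give the image of $K_y\cap O_i$ the colour of $y$, if $y$ has one. If $1\in O_i$, colour $F(1)$ blue. The sets $K_y$ of the new points lie beyond $O_i$, so the construction is consistent.

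With good service times, the first system admits only at red epochs and the second only at blue ones. A server freed in a window is taken again in the same window, so both systems are full at time $t=mw$. The elapsed times show the colours and distinguish the two states.\qed

\end{document}
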